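# Minimal Slot Width and Identifiable Object Counts in Probabilistic Slot Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability guarantees for slot-based models usually presuppose one slot per object, although the number of objects is unknown in practice. We ask how wide the slots of a probabilistic slot attention model must be to reproduce the data distribution when their number is wrong. Consider scenes of $K\ge2$ objects with $d\ge2$ features each, under a generic mixture prior and a visibility condition. We prove that a model with $L$ slots can fit exactly if and only if each slot has at least $d\,(\lfloor K/L\rfloor+(K\bmod L))$ dimensions. One slot too few doubles the required width, and one slot too many multiplies it by $K$. The lower bound allows any permutation-invariant ReLU decoder and any number of mixture components. We also show that below the sharp width $2d$, an exactly fitting model that prunes slots as a function of the image must keep as many slots as there are objects.

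## 1 Introduction

Slot-based models describe a scene by an unordered collection of vectors [2]. Their number and width strongly affect what is learned [8, 9]. Identifiability theory usually sets both to their true values [1, 3].

Probabilistic slot attention (PSA), introduced by Kori et al. [1], allows the other choices to be studied precisely. Its concatenated slots follow a permutation-symmetric Gaussian mixture, and its decoder is piecewise affine. Kori et al. propose to prune irrelevant slots, but give no guarantee on how many remain. They also leave permutation-invariant decoders to future work. These two issues turn out to be linked, because permutation invariance is what makes a wrong number of slots costly. We ask:

> *How wide must $L$ interchangeable slots be to generate scenes of $K$ objects?*

Counting dimensions suggests the answer $Kd/L$. If surplus slots could simply stay idle, a width close to $d$ would do for every $L>K$. Under our assumptions the answer is instead $d\,W(K,L)$, where

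$$W(K,L):=\lfloor K/L\rfloor+(K\bmod L).$$

**Table 1.** Minimal slot width for scenes of six objects.

| Slots $L$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge 7$ |
|---|---|---|---|---|---|---|---|
| Width | $6d$ | $3d$ | $2d$ | $3d$ | $2d$ | $d$ | $6d$ |

**Contributions.** **(i)** We determine the minimal width for every number of slots (Theorem 1). **(ii)** We describe every exact fit on the affine span of its prior means. With surplus slots, the decoder reads only the average slot there. **(iii)** We prove that narrow slots make the object count identifiable under pruning, without a sparsity penalty (Theorem 2 and Corollary 3).

## 2 Related Work

**Identifiable Representation Learning.** Kivva et al. [5] identify a Gaussian mixture prior up to an affine map under weakly injective piecewise affine decoders. They also identify the decoder when it is continuous and injective. Kori et al. [1] apply this approach to slots. Wu [6] removes injectivity, but requires equal latent and observed dimensions and distinct Gaussians for distinct pairs of a decoder piece and a prior component. Permutation symmetry violates the latter condition. These results compare models of equal latent dimension. Lopez et al. [7] allow an overestimated dimension, with a positive result for linear decoders. Our learner is nonlinear, and may have both the wrong dimension and the wrong symmetry group.

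**Object-Centric Learning.** Brady et al. [3] and Lachapelle et al. [4] identify objects through structural conditions on the decoder. The effects of slot number [8] and bottleneck size [9] have been studied empirically, and several methods adapt the number of slots to the image [10, 11]. Wagstaff et al. [13] bound the width of set networks that are assumed to pool by summation. In our setting, pooling is a conclusion.

**Proof Techniques.** Matching Gaussians by analytic continuation comes from [5]. To use it across dimensions, we need linear independence of iterated integrals [14], for which we adapt the argument of Deneufchâtel et al. [15]. The form of permutation-equivariant affine maps is familiar from Deep Sets [12].

## 3 Background

**Notation.** A *scene* is a point $s=(s_1,\dots,s_K)\in\mathbb R^{K\times d}$, and the symmetric group $S_K$ permutes its objects. We write $f_\#p$ for a pushforward and $\bar z$ for the average of slots $z_1,\dots,z_L$. All Gaussians are non-degenerate. A *piecewise affine* map is continuous and is affine on each of finitely many closed convex polyhedra covering its domain. ReLU and leaky ReLU networks are examples.

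**Slot Models.** In PSA, each datapoint gives $K$ Gaussian slots, whose concatenation in random order is a mixture with $K!$ components [1, Theorem 1]. Aggregating $M$ such *local mixtures* gives

$$p=\sum_{i=1}^M\frac{w_i}{K!}\sum_{\pi\in S_K}\ \bigotimes_{k=1}^K\mathcal N(\mu_{i\pi(k)},\Sigma_{i\pi(k)}),\qquad w_i>0,\quad\sum_i w_i=1. \tag{1}$$

PSA uses $w_i=1/M$ and diagonal covariances. A *slot model* with $K$ slots of width $d$ consists of a prior (1) and an $S_K$-invariant piecewise affine decoder $f$ from $\mathbb R^{K\times d}$ to a Euclidean image space.

**Pruning.** Automatic relevance determination leaves each local mixture with its own number of slots. Grouping by this number gives a finite mixture of slot models, which we call *branches*, with one branch per count. We write

$$(\kappa_K,p_K,f_K)_{K\in\mathcal K}\ \text{ for the truth, of width } d,\qquad(\lambda_L,q_L,g_L)_{L\in\mathcal L}\ \text{ for the learner, of width } d',$$

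where $\kappa_K,\lambda_L>0$ are the branch probabilities. A model without pruning has one branch.

**Definition 1 (Exact Fit).** The learner *fits exactly* if $\sum_L\lambda_L\,g_{L\#}q_L=\sum_K\kappa_K\,f_{K\#}p_K$.

By deconvolution, adding the same independent Gaussian noise to both models does not change this notion.

## 4 Fitting with the Wrong Number of Slots

An object can be stored in a single slot, provided that all slots store equally many objects. It can also be shared among all slots and recovered by averaging.

**Proposition 1 (Construction).** *Every slot model with $K$ slots of width $d$ is fitted exactly by one with $L$ slots of any width $d'\ge d\,W(K,L)$. Diagonal covariances are preserved.*

*Proof.* Write $K=rL+t$ with $0\le t<L$. In local mixture $i$, give slot $l$ the following independent blocks:

- $r$ blocks distributed as objects $(l-1)r+1,\dots,lr$;
- one block with law $\mathcal N(\mu_{ik},L\Sigma_{ik})$ for each of the $t$ objects $k>rL$;
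- standard normal padding up to width $d'$.

Let $A$ list the blocks of the first kind and average each block of the second kind over the slots. Its outputs are independent and have the required laws. Permuting slots permutes these outputs, so $g=f\circ A$ is invariant and fits exactly. ∎

A nonlinear decoder has many more options. It can gate slots on and off. It can also sort each coordinate across slots, which is an invariant map of full rank $Ld'$ almost everywhere. We show next that no such device reduces the width.

## 5 Theory: Minimal Width and Count Identifiability

Let $d\ge2$ and $K\ge2$ for all $K\in\mathcal K$. The following assumptions concern only the truth, and are in force throughout this section.

**Assumption 1 (Visibility).** For each $K$ there is an open, connected, $S_K$-invariant set $D_K$ of scenes with pairwise distinct objects such that:

1. If $s\in D_K$ and $f_{K'}(s')=f_K(s)$, then $K'=K$ and $s'$ is a permutation of $s$.
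2. Some scene is *clear*, meaning that the closed segments from it to all component means of $p_K$ lie in $D_K$.

**Assumption 2 (Generic Prior).** For each $p_K$:

1. The covariances of any two of its $M\cdot K!$ components differ by a matrix of rank at least three.
2. $M>Kd$, and any $Kd+1$ component means from different local mixtures are affinely independent.

*Remark.* When $M>Kd$, Assumption 2 holds for almost all means and diagonal covariances. If every image determines its objects, then generically Assumption 1 holds and almost every scene is clear. In general, the decoder may lose information outside $D_K$. Appendix A verifies these claims and gives an additive example.

Let $N_L$ denote the affine span of the component means of $q_L$.

**Definition 2 (Alignment).** Branch $L$ is *aligned with $K$* if there are integers $r,t\ge0$ with $K=rL+t$ and an affine surjection $A:N_L\to\mathbb R^{K\times d}$ such that:

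1. $A$ sends component means to component means, and $g_L(z)=f_K(Az)$ whenever $z\in N_L$ and $Az\in D_K$.
2. For suitable matrices and vectors, the $K$ outputs of $A$ are
$$H_uz_l+B_u\bar z+c_u\quad(u\in[r],\ l\in[L]),\qquad B'_v\bar z+c'_v\quad(v\in[t]). \tag{2}$$

**Theorem 1 (Minimal Slot Width).** *Let $\mathcal K=\{K\}$ and $L\ge1$. An exact fit with $L$ slots of width $d'$ exists if and only if*

$$d'\ \ge\ d\,\big(\lfloor K/L\rfloor+(K\bmod L)\big). \tag{3}$$

*Every such fit is aligned with $K$.*

*Proof sketch.* The full proof is in Appendices B and C. Locally, the learner's decoder is $f_K\circ h$ with $h$ piecewise affine. Exact fit forces every piece of $h$ to send every prior component to a true component. Adjacent pieces differ by rank at most one, so Assumption 2 makes them agree on $N_L$. Visibility turns this into a single affine surjection, through which $S_L$ permutes the $K$ objects. Its orbits have size $1$ or $L$, and each orbit uses $d$ dimensions of the average slot.

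If $L>K$, then $r=0$ in (2). On $N_L$, every object is then read from the average slot, and no object has a slot of its own.

We now allow pruning. Say that *the image determines the count* on $f_K(D_K)$ if the laws $g_{L\#}q_L$, restricted to this set, are mutually singular. This holds whenever the number of active slots is a function of the image.

**Theorem 2 (Pruned Models).** *Suppose the learner fits exactly, and fix $K\in\mathcal K$.*

*(a) If the image determines the count on $f_K(D_K)$, then exactly one branch produces images in this set. It is aligned with $K$ and satisfies (3).*

*(b) Any branch with $N_L=\mathbb R^{L\times d'}$ that produces an image in $f_K(D_K)$ is aligned with $K$ and satisfies (3).*

*(c) With no condition on the learner, the probability that it uses a branch violating (3) and produces the image of a clear $K$-object scene is at most $\kappa_K\,|\mathcal L|\,Kd\,\max_i w_i$, where $w_i$ are the weights of $p_K$.*

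*Proof sketch.* A branch that contributes to more than $Kd$ local mixtures on clear scenes yields a surjection as in Theorem 1. A branch violating (3) therefore contributes to at most $Kd$ of them. Under (a), one branch must contribute to all of them. See Appendix C.

For PSA weights, the bound in (c) is at most $|\mathcal L|Kd/M$.

**Corollary 3 (Identifiable Object Count).** *In cases (a) and (b),*

$$d'<Kd\ \Longrightarrow\ L\le K,\qquad\qquad d'<2d\ \Longrightarrow\ L=K.$$

*For any exactly fitting learner, these implications hold on clear scenes outside the event in (c). Both thresholds are sharp.*

*Proof.* We have $W(K,L)=K$ for $L>K$, and $W(K,L)\ge2$ for $L\ne K$. For sharpness, apply Proposition 1 with $W(K,K+1)=K$ and $W(K,K-1)=2$. ∎

## 6 Case Studies

Three explicit constructions show that the width bound can fail when its hypotheses are dropped.

**Case Study: Discontinuous Decoders.** Let $K=6$ and $L=4$, and suppose $2\Sigma_{i5}\succ\Sigma_{i6}$ for all $i$. Use slots $(s_l,y_l)$ with independent blocks. Here $s_l$ is object $l$, and

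$$y_1\sim\mathcal N\big(\mu_{i5}-\tfrac12\mu_{i6},\ \Sigma_{i5}-\tfrac12\Sigma_{i6}\big),\qquad y_2,y_3,y_4\sim\mathcal N\big(\tfrac12\mu_{i6},\ \tfrac12\Sigma_{i6}\big).$$

Order the slots lexicographically, and render $s_1,\dots,s_4$ together with $y_{(1)}+y_{(2)}$ and $y_{(3)}+y_{(4)}$. Almost surely the order depends only on the $s_l$. Every pairing gives the laws of objects 5 and 6, so the fit is exact at width $2d$. A continuous decoder needs $3d$.

**Case Study: Symmetric Priors.** Let $K=5$ and $L=2$, with independent standard normal objects. The permutation $(12)(34)$ has eigenspaces $V_+$ and $V_-$ of dimensions $3d$ and $2d$. Take a unit vector $v=(u,u,-u,-u,0)\in V_+$, and linear isometries $U_+:\mathbb R^{3d-1}\to V_+\cap v^\perp$ and $U_-:\mathbb R^{2d}\to V_-$. For standard normal slots of width $3d-1$, put $a=(z_1+z_2)/\sqrt2$, $b=(z_1-z_2)/\sqrt2$ and

$$h(z)=U_+a+U_-b_{1:2d}+|b_{2d+1}|\,v.$$

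Swapping the slots applies $(12)(34)$ to $h(z)$, so $f\circ h$ is invariant. The law of $h(z)$ is the standard normal conditioned on a half-space, which $(13)(24)$ exchanges with its opposite. Thus $f\circ h$ fits exactly below the generic width $3d$.

**Case Study: Approximate Fit.** Let $L>K$. Add $L-K$ standard normal dummy objects, and append a flag to each slot. Draw the flag from $\mathcal N(R,1)$ for real objects and from $\mathcal N(-R,1)$ for dummies. Consider the disjoint boxes on which all features lie in $[-R,R]$, exactly $K$ flags lie in $[1,2R]$, and the other flags lie in $[-2R,-1]$. On these boxes, render the positively flagged slots. Extend this map piecewise affinely and average it over $S_L$. At width $d+1$, the total variation error tends to zero as $R\to\infty$. By Theorem 1, no model of this width attains zero error.

## 7 Discussion

Within the model class of PSA, the minimal slot width is determined by how the learner's permutation group can act on the objects. Surplus slots are the most expensive mistake, since each slot must then be as wide as the whole scene. Pruning therefore has a role beyond saving computation: narrow surplus slots must be removed for an exact fit to exist.

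**Limitations & Future Work.** Like the guarantees in [1, 5], ours concern exact equality of distributions. Such results for piecewise affine models need not be stable under approximation [17], and the last case study shows that ours are not. We analyse the fitted generative model and make no claim that the attention iterations find it. A clear scene may fail to exist under heavy occlusion, and we do not know whether a connected $D_K$ containing the means would suffice. It is also open whether the probability in Theorem 2(c) is always zero.

## A Assumptions: Sufficient Conditions

**Generic Priors.** For almost all diagonal covariances, any two of the $MK$ slot covariances have non-singular difference. Two components of (1) differ in at least two slots, so their covariance difference has rank at least $2d\ge4$. Assumption 2(2) asks that finitely many non-zero polynomials in the means do not vanish. Generically, the slot means within each local mixture are also distinct, as we assume in the two examples below.

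**Decoders Injective up to Permutation.** Suppose every image determines its multiset of objects. Sorted projections onto sufficiently many generic directions have this property for fixed $K$ [16], and an extra coordinate can record $K$.

Let $D_K$ be the complement of the subspaces $\{s_k=s_l\}$, $k\ne l$. These have codimension $d\ge2$, so $D_K$ is connected. The segment from $s$ to a component mean meets one of them only if $s$ lies in the affine span of that subspace and that mean. This span has codimension $d-1\ge1$. Hence almost every scene is clear.

**Additive Decoders.** Triangulate a cube in $\mathbb R^d$ by simplices of diameter at most $\delta$. Let $\phi(u)$ be the vector, indexed by vertices, of barycentric coordinates of the point of the cube nearest to $u$. Put $f_K(s)=\sum_k\phi(s_k)$. This decoder loses information when two objects lie inside one simplex.

Suppose instead that the objects are interior to the cube and more than $3\delta$ apart. The support of $f_K(s)$ then splits into $K$ clusters, each of mass one, and no simplex meets two clusters. Any scene with the same image has exactly one object per cluster, determined by its barycentric coordinates.

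Now choose a scene whose segments to the means avoid collisions. These segments and their permuted copies form a compact connected set. Let $D_K$ be a small invariant connected open neighbourhood of it. Assumption 1 holds for a large enough cube and small enough $\delta$.

## B Affine Pieces Preserve Gaussian Components

**Lemma 1.** *Let $Q\subset\mathbb R^n$ be a cube. For $j$ in a finite set, let $c_j>0$, let $\gamma_j$ be a Gaussian on $\mathbb R^{m_j}$, let $C_j\subset\mathbb R^{m_j}$ be a polyhedron with non-empty interior, and let $A_j$ be affine with $A_j(C_j)\subset Q$. Put $\nu_j=c_jA_{j\#}(\gamma_j|_{C_j})$. Suppose*

$$\sum_j\nu_j=\sum_\eta b_\eta\,\eta|_Q$$

*for finitely many distinct Gaussians $\eta$ with $b_\eta>0$. Then every $A_j$ is onto, every $A_{j\#}\gamma_j$ is one of the $\eta$, and*

$$\sum_{j:\,A_{j\#}\gamma_j=\eta}\nu_j=b_\eta\,\eta|_Q\qquad\text{for each }\eta. \tag{4}$$

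*Proof.* Call a polynomial $\theta(t)=-at^2+bt$ with $a>0$ a *letter*. For words $\omega$ in these letters, define entire functions by

$$I_\emptyset=1,\qquad I_{\theta\omega}(t)=\int_0^te^{\theta(u)}I_\omega(u)\,du.$$

Let $\mathcal I$ be their real linear span.

**Step 1: Moving polyhedra.** Let $Y$ be standard normal in $\mathbb R^k$, and let

$$G(t)=\Pr\big(v_i\cdot Y\le\beta_i(t)\text{ for all }i\big)$$

for finitely many vectors $v_i$ and affine functions $\beta_i$. We claim that, after removing finitely many points of $\mathbb R$, $G$ agrees with an element of $\mathcal I$ on each remaining interval.

We use induction on $k$. Constraints with $v_i=0$ only confine $t$ to an interval, which also settles $k=0$. Normalize the other constraints so that $|v_i|=1$, and delete repetitions. If two opposite constraints have the same bounding hyperplane for all $t$, then $G=0$. Otherwise the hyperplanes are distinct for all but finitely many $t$, and there

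$$G'(t)=\sum_i\beta_i'\,\varphi(\beta_i(t))\,G_i(t).$$

Here $\varphi$ is the standard normal density, and $G_i(t)$ is the conditional probability of the other constraints given $v_i\cdot Y=\beta_i(t)$. Each $G_i$ has the same form in dimension $k-1$. When $\beta_i'\ne0$, the factor $\varphi(\beta_i(t))$ is a constant times $e^\theta$ for a letter $\theta$. Integration proves the claim.

**Step 2: Linear independence.** Let $\mathcal R=\bigoplus_\theta\mathbb R(t)e^{\theta}$, where $\theta$ now ranges over all real polynomials with zero constant term. The sum is direct by comparison of growth at $+\infty$. We need three facts about this ring.

1. *Only real constants have derivative zero.* Indeed, $u'+\theta'u\ne0$ for rational $u\ne0$ and $\theta\ne0$, since $u'/u\to0$ at infinity.
2. *A non-zero ideal closed under differentiation contains $1$.* Take a non-zero element with the fewest terms, and multiply by a unit so that one term is $1$. Its derivative has fewer terms and so vanishes. By fact 1, the element is $1$.
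3. *For a letter $\theta$, no rational $u$ solves $u'+\theta'u=-1$.* A complex pole of $u$ would give a pole on the left. A non-zero polynomial $u$ would give positive degree.

We claim that the $I_\omega$ are linearly independent over $\mathcal R$. Suppose not. Fix a finite alphabet supporting a relation, and order words by length and then lexicographically. Choose a non-trivial relation $\sum r_\omega I_\omega=0$ whose largest word $\omega_0$ is as small as possible. Its derivative is a relation with coefficients

$$r_\omega'+\sum_\theta e^\theta r_{\theta\omega}. \tag{5}$$

The coefficients of $I_{\omega_0}$ in relations using only words $\le\omega_0$ therefore form a non-zero ideal closed under differentiation. By fact 2, we may take $r_{\omega_0}=1$. The derivative then uses only smaller words, so every expression (5) vanishes.

By fact 1, $r_\omega$ is constant for each word of maximal length. The word $\omega_0$ is non-empty, so write $\omega_0=\theta_0\omega_1$. The coefficient of $e^{\theta_0}$ in (5), for $\omega=\omega_1$, now contradicts fact 3.

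**Step 3: Separating the components.** A non-surjective $A_j$ would put positive mass on a Lebesgue null set. Hence each $A_{j\#}\gamma_j$ is a non-degenerate Gaussian. Add these Gaussians to the list of $\eta$, with $b_\eta=0$ for any that are new.

The density of $\nu_j$ is the density of $A_{j\#}\gamma_j$ multiplied by $c_jG_j$, where

$$G_j(x)=\Pr(Z\in C_j\mid A_jZ=x),\qquad Z\sim\gamma_j.$$

The conditional law of $Z$ has constant covariance and a mean affine in $x$. Thus Step 1 applies to $G_j$ along every line. Put $\Theta_\eta=\sum_{j:A_{j\#}\gamma_j=\eta}c_jG_j$. Writing $\eta(x)$ for the density of $\eta$, the hypothesis says

$$\sum_\eta\eta(x)\big(\Theta_\eta(x)-b_\eta\big)=0\qquad\text{for almost every }x\in Q. \tag{6}$$

For $\eta\ne\eta'$, the function $\log(\eta/\eta')$ is a non-constant polynomial. Choose a direction in which none of these polynomials has identically zero derivative. On almost every line in that direction, (6) holds almost everywhere within $Q$, and the densities $\eta$ restrict to positive multiples of $e^{\theta_\eta}$ for distinct letters $\theta_\eta$.

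On each interval supplied by Step 1, equation (6) extends to an identity of entire functions. Step 2 and the directness of the sum defining $\mathcal R$ give $\Theta_\eta=b_\eta$ on that interval. By Fubini's theorem, $\Theta_\eta=b_\eta$ almost everywhere on $Q$, which is (4). Every $\nu_j$ has positive mass, so no $\eta$ with $b_\eta=0$ occurs. ∎

## C Width and Count Proofs

Assume an exact fit. Fix $K$, and write $f,p,D$ for $f_K,p_K,D_K$.

**Charts.** The union $\mathcal X$ of the ranges of the true decoders is a finite union of polyhedra, and hence closed. Each $g_L$ takes values in $\mathcal X$, because it is continuous and $q_L$ has positive density.

A *chart* is a closed cube $Q\subset D$ that is disjoint from its other permuted copies. Every $s\in D$ is interior to a chart. The map $f|_Q$ is injective and has a piecewise affine inverse. Therefore

$$h_L=(f|_Q)^{-1}\circ g_L$$

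is piecewise affine on the finite union of polyhedra $P_L=g_L^{-1}(f(Q))$. Subdivide $P_L$ into polyhedra with disjoint interiors on which $h_L$ is affine, and call the full-dimensional ones *cells*. Exact fit and Assumption 1(1) give

$$\sum_L\lambda_L\,h_{L\#}(q_L|_{P_L})=K!\,\kappa_K\,p|_Q. \tag{7}$$

Lemma 1 applies to (7), with one term for each branch, component and cell.

**Local Lifts.** A *match* of branch $L$ is a pair $(z,s)$ with $s\in D$ and $g_L(z)=f(s)$. Take a chart with $s$ in its interior. The scenes outside $\bigcup_\pi\pi(\operatorname{int}Q)$, together with all scenes of other counts, form a finite union of polyhedra. Their image is closed and omits $f(s)$. So $f(Q)$ is a neighbourhood of $f(s)$ in $\mathcal X$, and $P_L$ is a neighbourhood of $z$.

Near $(z,s)$, the matches are exactly the graph of $h_L$. The affine maps defining $h_L$ on the cells that contain $z$ are the *pieces* at the match. They do not depend on the chart.

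**Lemma 2 (Common Readout).** *At a match, every piece is onto, and all pieces send a given component of $q_L$ to the same component of $p$. They therefore have a common restriction $A:N_L\to\mathbb R^{K\times d}$, called the readout. The readout is locally constant on the set of matches.*

*Proof.* By Lemma 1, each piece is onto and sends components to components. If two cells share a boundary of codimension one, their affine maps agree on a hyperplane. Their linear parts are then $J$ and $J'=J+uv^\top$. For a component of $q_L$ with covariance $\Gamma$,

$$J'\Gamma J'^\top-J\Gamma J^\top=uy^\top+yu^\top,\qquad y=J\Gamma v+\tfrac12(v^\top\Gamma v)\,u.$$

This matrix has rank at most two, so the two image components coincide by Assumption 2(1).

In a small ball around $z$, any two cells are joined by a chain of such adjacencies, since faces of codimension at least two do not disconnect the ball. All pieces thus agree on every component mean, and hence on $N_L$. At nearby matches, the pieces form a non-empty subset of those at $(z,s)$, which gives local constancy. ∎

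**Lemma 3 (Continuation).** *Let $(z,s)$ be a match with readout $A$, and let $y\in N_L$. If the segment from $s$ to $Ay$ lies in $D$, then $(y,Ay)$ is a match with readout $A$.*

*Proof.* Put $z_\tau=(1-\tau)z+\tau y$ and $s_\tau=(1-\tau)s+\tau Ay$. Let $T$ be the set of $\tau\in[0,1]$ for which $(z_\tau,s_\tau)$ is a match with readout $A$. It contains $0$. It is closed, by continuity of the decoders and local constancy of the readout.

If $\tau\in T$ and $\tau<1$, every piece at that match sends $z_\tau$ to $s_\tau$ and $y$ to $Ay$. Being affine, it sends $z_{\tau'}$ to $s_{\tau'}$ for all $\tau'$. Hence $T$ contains a neighbourhood of $\tau$ in $[0,1]$. It follows that $T=[0,1]$. ∎

**Lemma 4 (Surjective Readouts).** *If branch $L$ has a match with surjective readout $A$, then it is aligned with $K$ and satisfies (3).*

*Proof.* **Extension.** The set $U=A^{-1}(D)$ is open in $N_L$. It is connected, because $A$ is an affine surjection and $D$ is connected. By Lemma 2 and Assumption 1(2), it contains every component mean of $q_L$.

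Let $(z,s)$ be the given match, and choose $y_0\in N_L$ with $Ay_0=s$. By Lemma 3, $(y_0,s)$ is a match with readout $A$. Applying Lemma 3 along polygonal paths in $U$ gives $g_L=f\circ A$ on $U$.

**Equivariance.** Each $\sigma\in S_L$ permutes the component means, so it preserves $N_L$, and $U\cap\sigma^{-1}U$ is non-empty and open in $N_L$. On this set,

$$f(A\sigma y)=g_L(\sigma y)=g_L(y)=f(Ay).$$

By Assumption 1(1), the finitely many affine subspaces $\{y:A\sigma y=\pi Ay\}$, $\pi\in S_K$, cover this open set. One of them must be all of $N_L$. Thus $A\sigma=\rho(\sigma)A$ for some $\rho(\sigma)\in S_K$. Since $A$ is onto, $\rho(\sigma)$ is unique and $\rho:S_L\to S_K$ is a homomorphism.

Extend $A$ to $\mathbb R^{L\times d'}$ by composing it with the orthogonal projection onto $N_L$. The extension is still equivariant.

**Orbits.** If $L=1$, take $r=0$ and $t=K$. Otherwise, the representation $\mathbb R^{L\times d'}$ of $S_L$ contains only the trivial representation and the standard irreducible representation of dimension $L-1$. The linear part of $A$ is an equivariant surjection, so the same holds for the permutation representation $\rho$.

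Let $O\subset[K]$ be an orbit with more than one element. Then $\mathbb R^O$ consists of one trivial representation and $b\ge1$ standard ones. An $L$-cycle has trace $-1$ on the standard representation, so it fixes $1-b$ points of $O$. Hence $b=1$, $|O|=L$, and $\mathbb R^O\cong\mathbb R^L$.

The inner product of these two permutation characters is $2$. So the stabilizer of a point of $O$ has two orbits on $[L]$, of sizes $a$ and $L-a$. Its index, which is $L$, is at least $\binom La$. This forces $a\in\{1,L-1\}$. The stabilizer therefore fixes a slot, and by its index it is the full stabilizer of that slot. Thus $O$ is a copy of $[L]$ with its usual action.

**Width.** Suppose there are $r$ such orbits and $t$ fixed objects, so that $K=rL+t$. An affine function invariant under $S_L$ depends only on $\bar z$. One invariant under the stabilizer of $l$ depends only on $z_l$ and $\bar z$. Equivariance now gives (2), so the branch is aligned.

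Average the outputs of $A$ within each of the $r+t$ orbits. The resulting affine map is onto $\mathbb R^{(r+t)\times d}$, and by (2) it depends only on $\bar z\in\mathbb R^{d'}$. Since $r\le\lfloor K/L\rfloor$,

$$d'\ \ge\ d(r+t)\ =\ d\big(K-r(L-1)\big)\ \ge\ d\,W(K,L).\qquad∎$$

**Proof of Theorem 2.** Let $E_L$ be the set of $i\in[M]$ such that $g_L(m)=f(\mu)$ for some component mean $m$ of $q_L$ and some component mean $\mu$ of local mixture $i$.

Suppose branch $L$ has a match at a clear scene, with readout $A$. By Lemmas 2 and 3, $g_L(m)=f(Am)$ for every component mean $m$ of $q_L$. This has two consequences.

- **(F1)** The pieces at the match send every component of $q_L$ to a component of a local mixture in $E_L$.
- **(F2)** The range of $A$ contains a component mean of each local mixture in $E_L$, by Assumption 1(1). If $|E_L|>Kd$, then $A$ is onto by Assumption 2(2), and Lemma 4 applies.

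The set of clear scenes is open, since there are finitely many means and $D$ is open.

*(a)* All measures on the left of (7) are absolutely continuous. If a branch has a match at $s$, its pieces are onto. Every neighbourhood of $s$ then contains a non-empty open set on which that branch has positive density.

Take a chart consisting of clear scenes. By (7), some branch $L$ has a match over its interior, and so has positive density on a smaller chart $Q'$. By mutual singularity, no other branch gives mass to $Q'$. Equation (4) on $Q'$ shows that every component of $p$ is the image of a component of $q_L$ under a piece at some match over $Q'$. By (F1), $E_L=[M]$. By (F2), the branch is aligned and satisfies (3).

In particular, branch $L$ has a match at every point of $D$. If another branch had a match, it would have positive density on an open subset of a chart. Branch $L$ would have positive density on a smaller open subset, contradicting mutual singularity.

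*(b)* When $N_L$ is the whole latent space, the readout equals each piece and is therefore onto. Lemma 4 applies.

*(c)* Let $\mathcal B$ be the set of branches that violate (3) and have a match at a clear scene. By (F2), the set $E=\bigcup_{L\in\mathcal B}E_L$ has at most $|\mathcal L|Kd$ elements. Let $p_E$ be the part of the sum (1) with $i\in E$. For each chart $Q$ of clear scenes, (F1) and (4) give

$$\sum_{L\in\mathcal B}\lambda_L\,h_{L\#}(q_L|_{P_L})\ \le\ K!\,\kappa_K\,p_E|_Q.$$

Equivalently, $\sum_{L\in\mathcal B}\lambda_L\,g_{L\#}q_L\le\kappa_K\,f_\#p_E$ as measures on $f(Q)$. Countably many such charts cover the clear scenes, so this inequality holds on the image of all clear scenes. The right side has total mass

$$\kappa_K\sum_{i\in E}w_i\ \le\ \kappa_K\,|\mathcal L|\,Kd\,\max_iw_i.\qquad∎$$

**Proof of Theorem 1.** Proposition 1 gives sufficiency. A learner with one branch satisfies the hypothesis of Theorem 2(a) vacuously, which gives necessity and alignment. ∎
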